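\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pb}{\bm{p}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{Short Proofs of Existence and Optimality for Actuator Design in
Semilinear Parabolic Systems}
\author{Claude}
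\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing an actuator together with its input is in general a nonconvex
problem. This paper gives short, self-contained proofs of the existence
theorem and the optimality conditions of Edalatzadeh and Morris for
semilinear parabolic systems. The state and input spaces are reflexive,
the linear part has maximal $L^p$ regularity, the nonlinearity is
Lipschitz on bounded sets, and the admissible trajectories exist and are
bounded on the time interval considered. If the domain of the linear part
is compactly embedded in the state space, a weakly lower semicontinuous
cost attains its minimum over a bounded closed convex set of inputs and a
compact set of designs. If the data are differentiable and the design set
is convex, every local minimizer satisfies the first-order conditions.
Both proofs take the forcing term of the linear part as the unknown. They
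invoke neither a compact embedding theorem for vector-valued functions nor
the theory of non-autonomous equations.
\end{abstract}

\section{Introduction}
How well a distributed parameter system can be controlled depends on the
location and shape of its actuators. For linear systems with quadratic
cost, conditions for an optimal location to exist are given in
\cite{morris}. In \cite{sicon}, concurrent design of the input and the
actuator is studied for semilinear systems whose nonlinearity is defined on
the whole state space. Newton and Morris \cite{newton} consider worst-case
design for systems of that type.

Edalatzadeh and Morris \cite{EM} treated parabolic systems in which the
nonlinearity is defined only on a smaller space, as in the
Kuramoto--Sivashinsky equation. Their main results are the existence of an
optimal input and actuator design \cite[Theorem 7]{EM} and first-order
optimality conditions \cite[Theorem 11]{EM}. The closest earlier analysis,
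for a fixed input operator, is that of Meyer and Susu \cite{meyer}.
Actuator shapes are discussed further in \cite{shape}.

The existence proof in \cite{EM} combines estimates of Cl\'ement and Li
\cite{clement} with a compact embedding theorem of Amann \cite{amann} to
show that the solution map is weakly continuous. The optimality conditions
are derived in Hilbert spaces. They rest on Dier's theorem on
non-autonomous forms \cite{dier}, a Gronwall argument for the difference
quotients, and separate calculations for the input and the design. A
revised version \cite{EM2} keeps this route to existence and adds two
alternatives to its compactness hypothesis. For the optimality conditions
it assumes a Fr\'echet differentiable nonlinearity and a common trace space
for the linear part and its adjoint. The implicit function theorem gives a
short derivation for continuously differentiable nonlinearities
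\cite{hinze}, but \cite{EM} assumes only G\^ateaux differentiability.

Here the unknown is $f=\dot x-\A x$ rather than the state $x$. The state
equation becomes $f=\N(f)+\B(r)u$ in a single $L^p$ space, and everything
follows from two properties of $\N$.
\begin{itemize}
\item On each ball, $\N$ is a contraction in an equivalent norm
(Lemma~\ref{lem-contraction}). This one estimate gives well-posedness, the
linearized equation, the adjoint state and the derivative of the state.
\item Under the compactness hypothesis, $\N$ is weakly sequentially
continuous (Lemma~\ref{lem-weak}). This follows from dominated convergence,
and it gives an optimal design.
\end{itemize}
No result of \cite{EM} is used. The optimality conditions are obtained in
reflexive spaces for every $p\in(1,\infty)$, without assuming that $\A$
comes from a form.

The individual devices are known. Exponentially weighted norms are due to
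Bielecki \cite{bielecki}, and contraction arguments are a standard way to
perturb maximal regularity; see for example \cite{arendt}. Differentiating
a Lipschitz inverse by comparison with an approximate solution is familiar
from implicit function theorems such as Robinson's \cite{robinson}.
Rakotoson and Temam \cite{rakotoson} derived compactness from weak
convergence at each time, and the truncation in Lemma~\ref{lem-weak} is
modelled on that of Brezis and Lieb \cite{brezis}. The contribution of this
paper is to arrange these devices so that they replace the tools listed
above.

Two hypotheses are used in the proofs of \cite{EM} but are missing from the
statements there: a compact embedding for existence, and convexity of the
design set for the optimality conditions. Both are made explicit here, as
they are in \cite{EM2}, and examples show that neither can simply be
dropped. The results of \cite{EM} on the worst initial condition are not
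considered.

Section II fixes the notation. Section III establishes the two properties
of $\N$, and Section IV proves the two main theorems. Section V examines
the compactness hypothesis, and Section VI applies the results to the
Kuramoto--Sivashinsky equation.

\section{Notation and Definitions}
All spaces are regarded as real. The state space $\X$ and the input space
$\U$ are reflexive Banach spaces, $1<p<\infty$, and $1/p+1/q=1$. Continuous
embedding is written $\hookrightarrow$, and weak convergence $\wto$. The
space
\[
\Y=L^p(0,\tau;\X),
\]
with norm $\|\cdot\|_p$, is reflexive and has dual $L^q(0,\tau;\X^*)$
\cite[Chapter IV]{diestel}. The same is true with $\U$ in place of $\X$.

Let $\A$ be a closed, densely defined operator on $\X$. With the graph
norm, $D(\A)$ is isomorphic to a closed subspace of $\X\times\X$, so it is
reflexive. Set
\[
\W(0,\tau)=W^{1,p}(0,\tau;\X)\cap L^p(0,\tau;D(\A)),
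\]
with norm $\|\dot x\|_p+\|x\|_{L^p(0,\tau;D(\A))}$, and let $\W_0$ be the
subspace on which $x(0)=0$.

\begin{definition}
The operator $\A$ has \emph{maximal $L^p$ regularity} if, for each
$\tau>0$, the map $x\mapsto\dot x-\A x$ is a bijection from $\W_0$ onto
$\Y$. Its inverse is denoted by $\T$.
\end{definition}

By the open mapping theorem, $\T:\Y\to\W_0$ is bounded.

\section{Nonlinear Parabolic Systems}
The system has input $u\in L^p(0,\tau;\U)$ and actuator design $r$, and is
governed by
\begin{equation}\label{ivp}
\dot x(t)=\A x(t)+\F(x(t))+\B(r)u(t),\quad x(0)=x_0.
\end{equation}
A \emph{strict solution} is a function $x\in\W(0,\tau)$ with $x(0)=x_0$
that satisfies the equation almost everywhere. Fix an arbitrary $\tau_0>0$
and let $\tau\le\tau_0$. The following hypotheses are in force throughout.
\begin{enumerate}
\item[H1.] $\A$ has maximal $L^p$ regularity, and $\V\hookrightarrow\X$ is
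a Banach space such that $\W(0,\tau)\hookrightarrow C([0,\tau];\V)$ for
each $\tau$.
\item[H2.] $\F:\V\to\X$ is Lipschitz on bounded sets.
\item[H3.] $K_{ad}$ is a nonempty compact subset of a topological space
$\K$, and $\B:K_{ad}\to\mathcal L(\U,\X)$ is continuous in operator norm.
\item[H4.] $x_0=v(0)$ for some $v\in\W(0,\tau_0)$.
\end{enumerate}
This is the setting of \cite{EM}. The embedding in H1 is the property of
$\V$ used there, and it holds whenever the trace space $D_\A(1-1/p,p)$
embeds in $\V$ \cite{lunardi}. (The index is printed as $1/p$ in \cite{EM}
and as $1-1/p$ in \cite{EM2}.) Hypothesis H4 is necessary for a strict
solution to exist.

Let $c$ be the norm of $\T$ from $L^p(0,\tau_0;\X)$ to $C([0,\tau_0];\V)$.
By uniqueness on $(0,t)$, replacing $f$ by zero after time $t$ does not
change $(\T f)(t)$. Hence
\begin{equation}\label{causal}
\|(\T f)(t)\|_\V\le c\,\|f\|_{L^p(0,t;\X)},\quad 0\le t\le\tau,
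\end{equation}
with $c$ independent of $\tau$.

The function $w=v-\T(\dot v-\A v)$ satisfies $\dot w=\A w$ and $w(0)=x_0$.
For $f\in\Y$, define
\[
x_f=w+\T f,\quad \N(f)=\F(x_f(\cdot)),\quad \Phi(f)=f-\N(f).
\]
Every $x\in\W(0,\tau)$ with $x(0)=x_0$ equals $x_f$ for exactly one $f$,
namely its \emph{forcing term} $\dot x-\A x$. Thus the strict solutions of
\eqref{ivp} correspond to the solutions in $\Y$ of
\begin{equation}\label{state}
\Phi(f)=\B(r)u.
\end{equation}
If $\|f\|_p\le\rho$, then by \eqref{causal} the trajectory $x_f$ stays in
the ball of $\V$ of radius $\|w\|_{C([0,\tau_0];\V)}+c\rho$. Let $L>0$ be a
Lipschitz constant, and $M$ a bound, for $\F$ on this ball. These numbers
depend on $\rho$ but not on $\tau$.

\begin{lemma}\label{lem-contraction}
For each $\rho>0$ there is an equivalent norm $|\cdot|$ on $\Y$ such that,
whenever $\|f\|_p\le\rho$ and $\|g\|_p\le\rho$,
\begin{align}
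|\N(f)-\N(g)|&\le\tfrac12|f-g|,\label{half}\\
|f-g|&\le2\,|\Phi(f)-\Phi(g)|.\label{stable}
\end{align}
\end{lemma}
\begin{proof}
Put $\omega=(2cL)^p$ and $|f|^p=\int_0^\tau e^{-\omega t}\|f(t)\|^p\,dt$.
By \eqref{causal} and Fubini's theorem,
\begin{align*}
&|\N(f)-\N(g)|^p\\
&\quad\le(cL)^p\int_0^\tau e^{-\omega t}\int_0^t\|f(s)-g(s)\|^p\,ds\,dt\\
&\quad\le\frac{(cL)^p}{\omega}\,|f-g|^p.
\end{align*}
This is \eqref{half}, and \eqref{stable} follows by the triangle
inequality.
\end{proof}

\begin{theorem}\label{thm-wellposed}
Problem \eqref{ivp} has at most one strict solution. For each $R_1>0$
there are $\tau>0$ and $\rho>0$ such that, whenever $\|u\|_p\le R_1$ and
$r\in K_{ad}$, it has a strict solution $x_f$ with $\|f\|_p\le\rho$.
\end{theorem}
\begin{proof}
Uniqueness follows from \eqref{stable}. Let
$\rho=1+R_1\max_{r\in K_{ad}}\|\B(r)\|$, and choose $\tau$ with
$\tau^{1/p}M\le1$. On the ball $\|f\|_p\le\rho$ we then have
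$\|\N(f)\|_p\le1$. So $f\mapsto\N(f)+\B(r)u$ maps this ball into itself,
and by \eqref{half} it has a fixed point.
\end{proof}

If H4 holds for every $x_0\in\V$, the map $x_0\mapsto w$ is bounded by the
closed graph theorem. One $\tau$ then serves all $x_0$ in a ball of $\V$.

\begin{lemma}\label{lem-weak}
Suppose that the embedding $D(\A)\hookrightarrow\X$ is compact or, more
generally, that $\F:D(\A)\to\X$ is weakly sequentially continuous. If
$f_n\wto f$ in $\Y$, then $\N(f_n)\wto\N(f)$ in $\Y$.
\end{lemma}
\begin{proof}
The first hypothesis implies the second. Indeed, for $y\in D(\A)$ and
$k>0$, applying the embedding in H1 to $t\mapsto e^{-kt}y$ gives
\[
\|y\|_\V\le Ck^{-1/p}\big(k\|y\|+\|y\|_{D(\A)}\big),
\]
with $C$ independent of $k$ and $y$. If $y_n\wto y$ in $D(\A)$, then
$y_n\to y$ in $\X$ by compactness. Apply the inequality to $y_n-y$, and let
$n\to\infty$ and then $k\to\infty$. This gives $y_n\to y$ in $\V$, and so
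$\F(y_n)\to\F(y)$.

Now let $\rho=\sup_n\|f_n\|_p$, $x_n=x_{f_n}$ and $x=x_f$. By
\eqref{causal}, $x_n(t)\wto x(t)$ in $\X$ for every $t$. Fix
$z\in L^q(0,\tau;\X^*)$ and $\eta>0$, and set
\begin{align*}
\varphi_n(t)&=\big|\inn{z(t)}{\F(x_n(t))-\F(x(t))}\big|\le2M\|z(t)\|,\\
\psi_n(t)&=\max\big\{0,\ \varphi_n(t)-\eta\|x_n(t)\|_{D(\A)}\big\}.
\end{align*}
Take $t$ such that all $x_n(t)$ lie in $D(\A)$. Along any subsequence with
$\psi_n(t)>0$, we have $\|x_n(t)\|_{D(\A)}\le2M\|z(t)\|/\eta$. Along it,
$x_n(t)\wto x(t)$ in the reflexive space $D(\A)$, and hence
$\varphi_n(t)\to0$. Therefore $\psi_n\to0$ almost everywhere, and dominated
convergence gives
\[
\limsup_{n\to\infty}\int_0^\tau\varphi_n\,dt
\le\eta\,\sup_n\int_0^\tau\|x_n(t)\|_{D(\A)}\,dt.
\]
The supremum is finite because $\T$ is bounded. Let $\eta\to0$.
\end{proof}

\section{Optimal Actuator Design}
Let $U_{ad}\subset L^p(0,\tau;\U)$ be nonempty, bounded, closed and convex.
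From now on, $\tau$ is any horizon on which the strict solutions for
$(u,r)\in U_{ad}\times K_{ad}$ exist and are bounded in $\W(0,\tau)$.
Equivalently, \eqref{state} has a solution with $\|f\|_p\le\rho$ for every
such pair, where $\rho$ is fixed. Theorem~\ref{thm-wellposed} provides such
a horizon, but smallness of $\tau$ is not used again.

The cost $J:\W(0,\tau)\times L^p(0,\tau;\U)\times\K\to\R$ is assumed to be
bounded below and weakly lower semicontinuous, in the sense that
\[
J(x,u,r)\le\liminf_{n\to\infty}J(x_n,u_n,r_n)
\]
whenever $x_n\wto x$, $u_n\wto u$ and $r_n\to r$. The design problem is
\begin{equation}\tag{P}\label{P}
\left\{\begin{array}{ll}
\min&J(x,u,r)\\
\text{s.t.}&x\text{ is the strict solution of \eqref{ivp}},\\
&(u,r)\in U_{ad}\times K_{ad}.
\end{array}\right.
\end{equation}

\begin{theorem}\label{thm-existence}
Suppose that the embedding $D(\A)\hookrightarrow\X$ is compact or, more
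generally, that $\F:D(\A)\to\X$ is weakly sequentially continuous. Then
\eqref{P} has a solution $(u^o,r^o)\in U_{ad}\times K_{ad}$.
\end{theorem}
\begin{proof}
Take a minimizing sequence $(u_n,r_n)$, with forcing terms $f_n$. Along a
subsequence, $f_n\wto f^o$, $u_n\wto u^o$ and $r_n\to r^o\in K_{ad}$. The
set $U_{ad}$ is closed and convex, so $u^o\in U_{ad}$. By H3,
\[
\Phi(f_n)=\B(r^o)u_n+\big(\B(r_n)-\B(r^o)\big)u_n\wto\B(r^o)u^o,
\]
while Lemma~\ref{lem-weak} gives $\Phi(f_n)\wto\Phi(f^o)$. Thus $x_{f^o}$
is the state of $(u^o,r^o)$. Since $\T$ is bounded and linear,
$x_{f_n}\wto x_{f^o}$ in $\W(0,\tau)$. By lower semicontinuity,
$(u^o,r^o)$ is optimal.
\end{proof}

As in \cite{EM}, compactness of $K_{ad}$ has been understood in terms of
sequences. If compactness and semicontinuity are meant in the topological
sense, first extract the subsequence for $f_n$ and $u_n$ and apply
Lemma~\ref{lem-weak}. Then pass to a subnet along which $r_n$ converges;
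the rest of the proof is unchanged.

For the optimality conditions, let $(u^o,r^o)$ be a local minimizer of
\eqref{P} with state $x^o$, and assume the following.
\begin{enumerate}
\item[A1.] $\K$ is a Banach space, and $J$ is Fr\'echet differentiable at
$(x^o,u^o,r^o)$. Its partial derivatives there are $j_x\in\W(0,\tau)^*$,
$j_u\in L^q(0,\tau;\U^*)$ and $j_r\in\K^*$.
\item[A2.] $\F$ is G\^ateaux differentiable, with derivative
$\F'_y\in\mathcal L(\V,\X)$ at $y\in\V$.
\item[A3.] $\B$ is G\^ateaux differentiable at $r^o$, with derivative
$\B'_{r^o}\in\mathcal L(\K,\mathcal L(\U,\X))$.
\end{enumerate}
These are implied by assumptions A1--A5 of \cite{EM}. As there, for
$u\in\U$ and $\pb\in\X^*$, the symbol $(\B'_{r^o}u)^*\pb$ denotes the
functional $r\mapsto\inn{\pb}{(\B'_{r^o}r)u}$ on $\K$.

The adjoint equation is
\begin{equation}\label{adjoint}
\dot\pb=-\big(\A+\F'_{x^o(t)}\big)^*\pb-j_x,\quad\pb(\tau)=0.
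\end{equation}
Since $j_x$ is only an element of $\W(0,\tau)^*$, this equation is
interpreted by transposition \cite{lions}.

\begin{definition}
A function $\pb\in L^q(0,\tau;\X^*)$ \emph{solves} \eqref{adjoint} if, for
all $h\in\W_0$,
\begin{equation}\label{transposed}
\int_0^\tau\inn{\pb}{\dot h-\A h-\F'_{x^o(t)}h}\,dt=\inn{j_x}{h}.
\end{equation}
\end{definition}

A strict solution of \eqref{adjoint} satisfies \eqref{transposed}, by
integration by parts. The next theorem therefore applies to the strict
solution whenever there is one.

\begin{theorem}\label{thm-optimality}
Under A1--A3, equation \eqref{adjoint} has exactly one solution $\pb^o$,
and
\begin{gather*}
\inn{j_u+\B^*(r^o)\pb^o}{u-u^o}\ge0,\\
\Big\langle j_r+\int_0^\tau(\B'_{r^o}u^o(t))^*\pb^o(t)\,dt,\
r-r^o\Big\rangle\ge0.
\end{gather*}
The first inequality holds for all $u\in U_{ad}$. The second holds for all
$r$ such that the segment $[r^o,r]$ lies in $K_{ad}$, and hence for all
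$r\in K_{ad}$ if $K_{ad}$ is convex.
\end{theorem}
\begin{proof}
Write $x^o=x_{f^o}$, and increase $\rho$ so that $\|f^o\|_p<\rho$. For
$g\in\Y$, define
\[
(\G g)(t)=\F'_{x^o(t)}(\T g)(t).
\]
By A2, the quotients $\epsilon^{-1}\big(\N(f^o+\epsilon g)-\N(f^o)\big)$
converge to $\G g$ at every $t$ as $\epsilon\to0$. For small $\epsilon$
they are bounded pointwise by $cL\|g\|_p$. By dominated convergence,
$\G g\in\Y$ and
\begin{equation}\label{linearize}
\N(f^o+\epsilon g)=\N(f^o)+\epsilon\,\G g+o(\epsilon)\quad\text{in }\Y.
\end{equation}
Now \eqref{half} gives $|\G g|\le\frac12|g|$, so $I-\G$ is invertible on
$\Y$. With $h=\T g$, identity \eqref{transposed} reads
\begin{equation}\label{dual}
\inn{\pb}{(I-\G)g}=\inn{j_x}{\T g}\quad\text{for all }g\in\Y.
\end{equation}
Its unique solution in $\Y^*$ is $\pb^o=j_x\circ\T(I-\G)^{-1}$.

Let $u$ and $r$ be as in the statement. For $0<\epsilon<1$, the pair
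\[
u_\epsilon=u^o+\epsilon(u-u^o),\quad r_\epsilon=r^o+\epsilon(r-r^o)
\]
is admissible; let $f_\epsilon$ be its forcing term. Put
\[
d=\B(r^o)(u-u^o)+\big(\B'_{r^o}(r-r^o)\big)u^o
\]
and $g=(I-\G)^{-1}d$. By \eqref{state} and A3 for the first line, and by
\eqref{linearize} for the second,
\begin{align*}
\Phi(f_\epsilon)&=\Phi(f^o)+\epsilon d+o(\epsilon),\\
\Phi(f^o+\epsilon g)&=\Phi(f^o)+\epsilon d+o(\epsilon).
\end{align*}
Thus \eqref{stable} gives $f_\epsilon=f^o+\epsilon g+o(\epsilon)$, that is,
\[
x_{f_\epsilon}=x^o+\epsilon\,\T g+o(\epsilon)\quad\text{in }\W(0,\tau).
\]
By local minimality and A1,
\begin{align*}
0&\le\lim_{\epsilon\downarrow0}
\frac{J(x_{f_\epsilon},u_\epsilon,r_\epsilon)-J(x^o,u^o,r^o)}{\epsilon}\\
&=\inn{j_x}{\T g}+\inn{j_u}{u-u^o}+\inn{j_r}{r-r^o},
\end{align*}
and $\inn{j_x}{\T g}=\inn{\pb^o}{d}$ by \eqref{dual}. The choice $r=r^o$
gives the first inequality, and the choice $u=u^o$ gives the second.
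\end{proof}

The restriction on $r$ is needed. If $K_{ad}=\{0,1\}\subset\R$, $\B$ is
constant and $J=(r-\frac13)^2$, then $r^o=0$ and the second inequality
fails at $r=1$.

When $j_x\in L^q(0,\tau;\X^*)$, the adjoint equation also holds in
integrated form. Let $y\in D(\A)$, and take $h(t)=y\int_0^t\chi(s)\,ds$ in
\eqref{transposed} with arbitrary $\chi\in L^\infty(0,\tau)$. Fubini's
theorem gives, for almost every $t$,
\[
\inn{\pb^o(t)}{y}=\int_t^\tau
\inn{\pb^o}{(\A+\F'_{x^o(s)})y}+\inn{j_x}{y}\,ds.
\]

\begin{corollary}\label{cor-quadratic}
Let $\X$ and $\U$ be Hilbert spaces, $\K$ a Banach space and $p=2$, and
assume A2 and A3. Let
\[
J=\int_0^\tau\inn{\mathcal Qx}{x}+\inn{\mathcal Ru}{u}\,dt,
\]
where $\mathcal Q$ and $\mathcal R$ are bounded and self-adjoint,
$\mathcal Q\ge0$, and $\mathcal R$ is coercive. A local minimizer in the
interior of $U_{ad}\times K_{ad}$ satisfies
\[
u^o=-\mathcal R^{-1}\B^*(r^o)\pb^o,\quad
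\int_0^\tau(\B'_{r^o}u^o)^*\pb^o\,dt=0,
\]
where $\pb^o$ solves \eqref{adjoint} with $j_x=\mathcal Qx^o$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm-optimality} to $J/2$. At an interior point,
$u-u^o$ and $r-r^o$ range over neighbourhoods of zero.
\end{proof}

\section{The Compactness Hypothesis}
Theorem~\ref{thm-existence} is false under H1--H4 alone. Take $p=2$,
$\X=\V=\ell^2\times\R$, $\U=\ell^2$, $\A=0$, $x_0=0$, and
\[
\F(y,s)=(0,\|y\|),\qquad\B u=(u,0).
\]
Let $K_{ad}$ be one point and $U_{ad}$ the closed unit ball. The states
$x=(y,s)$ exist and are bounded on every horizon. The cost
\[
J=\big(s(\tau)-\tfrac12\tau^{3/2}\big)^2
+\sum_{k\ge1}\frac1k\int_0^\tau u_k(t)^2\,dt
\]
is nonnegative, convex and continuous, hence weakly lower semicontinuous.
The constant input $\tau^{-1/2}e_n$, where $e_n$ is the $n$th unit vector,
gives $J=1/n$. But $J=0$ would force $u=0$, for which $J=\tau^3/4$. So the
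infimum is not attained.

Two alternatives to the compact embedding appear in
\cite[Theorem 4.1]{EM2}. The first, weak sequential continuity of
$\F:\V\to\X$, is covered by Theorem~\ref{thm-existence}. The second
follows from \eqref{stable}, together with an identity for $\T$ taken from
\cite{EM2}.

\begin{proposition}
If every $\B(r)$ has finite rank, then \eqref{P} has a solution.
\end{proposition}
\begin{proof}
In the proof of Theorem~\ref{thm-existence}, Lemma~\ref{lem-weak} served
only to show that $f^o$ equals the forcing term $\bar f$ of $(u^o,r^o)$.
The function $d_n=\B(r^o)(u_n-u^o)$ is a finite sum of terms $a_n(t)b$,
with $b\in\X$ fixed and $a_n\wto0$ in $L^p(0,\tau)$. The primitives
$\alpha_n(t)=\int_0^ta_n$ tend to zero pointwise and boundedly. Hence, for
$b\in D(\A)$,
\[
\T(a_nb)=\alpha_nb+\T(\alpha_n\A b)\to0\quad\text{in }L^p(0,\tau;\V).
\]
By density and \eqref{causal}, $\T(a_nb)\to0$ in this space for every
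$b\in\X$. Increase $\rho$ so that $\|\bar f+d_n\|_p\le\rho$ for all $n$.
Then H2 gives $\N(\bar f+d_n)\to\N(\bar f)$, and so
\[
\Phi(\bar f+d_n)=\B(r^o)u_n+o(1)=\Phi(f_n)+o(1).
\]
By \eqref{stable}, $f_n-\bar f-d_n\to0$. Since $d_n\wto0$, it follows that
$f^o=\bar f$.
\end{proof}

\section{Kuramoto--Sivashinsky Equation}
For $\xi\in(0,1)$, let
\[
x_t+x_{\xi\xi\xi\xi}+\lambda x_{\xi\xi}+xx_\xi=b(\xi;r)u(t),
\]
with $x=x_\xi=0$ at both ends. Suppose that $r\mapsto b(\cdot;r)$ is
continuously differentiable from $\R$ to $L^2(0,1)$, and that $K_{ad}$ is a
compact interval. Take $p=2$, $\X=L^2(0,1)$, $\U=\R$, and
\[
\A x=-x_{\xi\xi\xi\xi}-\lambda x_{\xi\xi},\quad
D(\A)=H^4(0,1)\cap H^2_0(0,1).
\]
This operator is self-adjoint and bounded above, so it has maximal $L^2$
regularity \cite{dore}. Its trace space is $\V=H^2_0(0,1)$, and its domain
is compactly embedded in $\X$. The map $\F(x)=-xx_\xi$ is a bounded
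quadratic map from $\V$ to $\X$, with $\F'_xh=-(xh)_\xi$.

Let $x_0\in\V$, let $U_{ad}$ and $\tau$ be as in Section IV, and let
$J=\int_0^\tau(\|x\|^2+u^2)\,dt$. Theorem~\ref{thm-existence} gives an
optimal pair. If the pair is interior, Corollary~\ref{cor-quadratic} gives
\begin{gather*}
u^o(t)=-\int_0^1b(\xi;r^o)\pb^o(\xi,t)\,d\xi,\\
\int_0^\tau\!\!\int_0^1u^o(t)\,b_r(\xi;r^o)\,\pb^o(\xi,t)\,d\xi\,dt=0.
\end{gather*}
Here $\pb^o$ solves, in the sense of \eqref{transposed},
\[
\pb_t=\pb_{\xi\xi\xi\xi}+\lambda\pb_{\xi\xi}-x^o\pb_\xi-x^o,
\quad\pb(\cdot,\tau)=0,
\]
with the same boundary conditions as the state.

\section{Conclusion}
With the forcing term as the unknown, the existence theorem and the
optimality conditions of \cite{EM} reduce to a contraction estimate and a
weak continuity property of a single map on $L^p(0,\tau;\X)$. Each has a
short proof from the definition of maximal regularity and the trace
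embedding.

The reformulation relies on $\B(r)u$ belonging to $L^p(0,\tau;\X)$. Input
operators that are unbounded on the state space, such as those of boundary
control, are not covered.

\end{document}
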